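\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,dsfont}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\ID}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\LARGE Truncated, Censored, and Payment-type Moment Equations\\[6pt]
of Every Order: Existence and Uniqueness in an\\[6pt]
Extended Transformed Beta Family}

\vspace{8mm}
Claude. Autonomous unpublished manuscript
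\end{center}

\begin{quote}
{\bf\em Abstract}.
Fitting a claim severity model by truncated, censored, or payment-type moments requires the solution of a nonlinear system. We determine exactly when this is possible, for every number $k\ge2$ of consecutive moments taken over a common bounded window, in an explicit family with at most $k$ parameters. A solution exists if and only if the target is an interior point of the set of moment vectors of all log-concave log-loss densities. The solution is unique and depends continuously on the target. For $k=4$ the family consists of the transformed beta (GB2), transformed gamma, inverse transformed gamma, lognormal, and transformed generalized inverse Gaussian densities. Under truncation, densities are required to be integrable only over the retained range. Solvability is decided by $k$ successive pairs of inequalities, whose bounds from the third moment on come from piecewise Pareto laws. This gives the exact region of solvability for the transformed beta distribution. The existence and uniqueness theorem also holds for trimmed, winsorized, ordinary, and $L$-moments of the log-loss. For the three threshold methods, the estimators are asymptotically normal whenever the population solution uses all $k$ parameters.

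\vspace{3mm}
{\bf\em Keywords \& Phrases}.
Claim Severity; Log-concave Densities; Loss Models; Moment Problem; Robust Estimation; Total Positivity; Transformed Beta Distribution.
\end{quote}

\section{Introduction}

A robust estimator of a loss distribution is useful only if the equations that define it can be solved, and solved in just one way. The methods of trimmed moments \citep{BJZ} and winsorized moments \citep{ZBG} meet this requirement for complete data from log-location-scale families, where they give explicit formulas. Such families are also the setting of recent work on quantile methods \citep{AB}. Actuarial practice, however, relies on models with more shape parameters. Most severity distributions listed by \citet[Appendix A]{KPW} are special or limiting cases of the four-parameter transformed beta distribution, known elsewhere as GB2 or generalized $F$ \citep{Prentice,McDonald}.

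\citet{P21a} studied three methods that use fixed thresholds: truncated moments (MTuM), censored moments (MCM), and payment-type moments (MTCM). For the single-parameter Pareto model he found exactly which sample moments give a solution. He also observed that a system of $k$ such equations may have no solution, and left the equations for richer models as an open problem. Among two-parameter models, the truncated normal and lognormal have been studied in detail \citep{Cohen,Castillo,EPUS}, and \citet{P21b} solved the trimmed moment equations for lognormal payments numerically. For the logarithm of a transformed beta variable without thresholds, bounds on skewness and kurtosis were given by \citet{KM}. We know of no solvability criterion for this distribution under truncation or censoring.

In this paper we solve the problem for every $k\ge 2$, in a nested sequence of families that begins with the lognormal, transformed gamma, and transformed beta distributions. All of these have a log-concave density on the logarithmic scale, which restricts the moments they can match. We show that, apart from boundary points, this is the {\em only\/} restriction. The $k$-th family has at most $k$ parameters, and its first $k$ moments run exactly once through the interior of the set of all log-concave moment vectors (Theorem \ref{thm:main}). The moments must share one window, and under truncation the fitted density need only be integrable over the retained range.

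The closest result known to us is due to \citet{ENT}, who refined work of \citet{FG}. They showed that ordinary moments of symmetric log-concave functions are matched uniquely by piecewise log-affine functions, and that these are extremal. Such functions describe the boundary in our problem. The new point is that the interior is parametrized by smooth loss distributions, with or without thresholds. Our proof uses the density classes of \citet{B79,B92} and the counting of sign changes from \citet{KS}. We decrease a power parameter until the representing measure is forced to have few atoms. This device is modeled on the way \citet{Lindsay} determines the common variance of a normal mixture. In his setting moments are linear in the unknown measure, whereas here the measure appears in the exponent of the density.

Section \ref{sec:eq} defines the moment equations and records the properties of them that we need. Section \ref{sec:family} introduces the families and proves the results on existence, uniqueness, and asymptotic behavior. Section \ref{sec:gb2} treats the transformed beta distribution, and Section \ref{sec:end} concludes. The lemmas are proved in Appendices \ref{app:schemes} and \ref{app:proofs}.

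\section{Moment Equations}\label{sec:eq}

Let $Y>0$ be a loss and $X=\log Y$. We fix a closed interval $J\subseteq\R$ of positive length, the retained range, and model the conditional density of $X$ given $X\in J$.

Let $\cL$ be the set of log-concave probability densities on $J$, taken upper semicontinuous, with the $L^1$ topology. We use three standard facts \citep[see][]{LV,CS}. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$. The log-concave densities on $\R$ with mean $0$ and variance $1$ form a compact set. If $f_n\to g$ in $\cL$, then the convergence is locally uniform away from the endpoints of the support of $g$, and the $f_n$ have a common bound $Ce^{-c|x|}$.

\subsection{Definition}

We consider two groups of schemes.

\begin{enumerate}[label=(\roman*)]
\item {\em Threshold schemes.} Fix $-\infty<d<u<\infty$ and a continuous, strictly increasing function $h$ on $[d,u]$. The choices $h(x)=x$ and $h(x)=e^x$ give moments of the log-loss and of the loss. Put $Z=\min\{\max(X,d),u\}$ and
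\begin{equation}\label{eq:threshold}
\mu_j(f)=\E_f\big[h(Z)^j\big],\qquad
J=\begin{cases}[d,u]&\text{for MTuM},\\ \R&\text{for MCM},\\ [d,\infty)&\text{for MTCM}.\end{cases}
\end{equation}
The sample moments are
\begin{equation}\label{eq:sample}
\widehat\mu_j=\frac{\sum_{i=1}^n h(Z_i)^j\,\ID\{X_i\in J\}}{\sum_{i=1}^n\ID\{X_i\in J\}}.
\end{equation}

\item {\em Proportion schemes.} Here $J$ is arbitrary. Fix $b_1,b_2\ge0$ with $b_1+b_2<1$, and let $\mu_j(f)$ be the $j$-th moment of the law of $X$ trimmed, or winsorized, at its $b_1$ and $1-b_2$ quantiles. The case $b_1=b_2=0$ gives ordinary moments. We also allow the $L$-moments $\mu_j(f)=\int_0^1Q_f(v)P_{j-1}(v)\,dv$ of \citet{Hosking}, where $Q_f$ is the quantile function and $P_{j-1}$ is the shifted Legendre polynomial of degree $j-1$.
\end{enumerate}

\begin{defn}
For a given scheme, let $M_k(f)=(\mu_1(f),\dots,\mu_k(f))$. The moment equations with target $\bm m\in\R^k$ are
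\begin{equation}\label{eq:match}
M_k(f)=\bm m .
\end{equation}
We write $\cR_k=M_k(\cL)$ for the set of log-concave moment vectors and $\cR_k^\circ$ for its interior.
\end{defn}

Projections are open maps. Hence the first $j$ coordinates of a point of $\cR_k^\circ$ form a point of $\cR_j^\circ$.

\subsection{Sign Properties}

\begin{defn}
A function or signed measure on an interval has type $(r,+)$ if the interval can be divided into $r+1$ consecutive subintervals, possibly empty or single points, on which it is alternately nonnegative and nonpositive, with the nonnegative sign on the last one. It has type $(r,-)$ if its negative has type $(r,+)$.
\end{defn}

A function has type $(r,+)$ exactly when there are no $r+1$ increasing points at which its values alternate strictly in sign and end with a negative value. Therefore each type is preserved under pointwise limits. By the mean value theorem,
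\begin{equation}\label{eq:rolle}
\varphi'\text{ has type }(r,\pm)\quad\Longrightarrow\quad\varphi\text{ has type }(r+1,\pm).
\end{equation}
Also, either of the types $(r,\pm)$ implies both of the types $(r+1,\pm)$.

The next lemma lists all that the existence and uniqueness theorem requires of a scheme.

\begin{lemma}\label{lem:scheme}
Every scheme above has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $\mu_j$ is continuous on $\cL$.
\item Let $f,g\in\cL$ have the same first $j-1$ moments, and let $f-g$ have type $(j,+)$. Then $\mu_j(f)\ge\mu_j(g)$. The inequality is strict if $f$ and $g$ are distinct, positive, and real-analytic on $J$. For a threshold scheme, equality implies $f=g$ almost everywhere on $(d,u)$.
\item If $f_n\in\cL$ and $M_2(f_n)\to(m_1,m_2)\in\cR_2^\circ$, then a subsequence of $(f_n)$ converges in $\cL$. For a threshold scheme it is enough that the limit satisfy
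\begin{equation}\label{eq:space}
m_1^2<m_2<\big(h(d)+h(u)\big)m_1-h(d)h(u).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:schemes}.
\end{proof}

\section{Extended Transformed Beta Family}\label{sec:family}

\subsection{Definition}

Consider loss densities proportional to
\begin{equation}\label{eq:family}
y^{\beta-1}\exp\!\big(-c_+y^{a}-c_-y^{-a}\big)\prod_{i=1}^{s}\big(1+(y/t_i)^a\big)^{-\gamma_i},\qquad \log y\in J,
\end{equation}
where $\beta\in\R$, $a>0$, $c_\pm\ge0$, $s\ge0$, $0<t_1<\dots<t_s$, and $\gamma_i>0$. We require integrability over $\{y:\log y\in J\}$, and we always identify a loss density with the corresponding density of $X$ on $J$. We call $a$ the {\em power\/} and
\[
r=2s+\ID\{c_+>0\}+\ID\{c_->0\}
\]
the {\em index}. A density of index $r\ge1$ has $r+2$ free parameters.

\begin{defn}
For $k\ge2$, the family $\cB_k$ consists of the densities \eqref{eq:family} with $1\le r\le k-2$, together with the lognormal densities restricted to the retained range. The latter are assigned power $0$. The power of $f$ is denoted by $a(f)$.
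\end{defn}

Thus $\cB_2\subset\cB_3\subset\dots\subset\cL$. The first three families are shown in Table \ref{tab:family}.

\begin{table}[ht]
\centering
\caption{The densities that first appear in $\cB_k$, for $k\le4$.}\label{tab:family}
\medskip
\begin{tabular}{cll}
\hline
$k$&Density, up to a constant&Name\\
\hline\hline
2&$y^{\beta-1}\exp(-c\log^2y)$&lognormal\\
3&$y^{\beta-1}\exp(-c_+y^a)$&transformed gamma\\
3&$y^{\beta-1}\exp(-c_-y^{-a})$&inverse transformed gamma\\
4&$y^{\beta-1}(1+(y/t)^a)^{-\gamma}$&transformed beta\\
4&$y^{\beta-1}\exp(-c_+y^a-c_-y^{-a})$&transformed generalized inverse Gaussian\\
\hline
\end{tabular}
\end{table}

\begin{defn}
A density $g\in\cL$ is piecewise Pareto if $\log g$ consists of finitely many affine pieces, of any slopes, on the support of $g$. A knot is a point where the slope changes. A cutoff is an endpoint of the support that lies in the interior of $J$. The index of $g$ is twice the number of knots plus the number of cutoffs.

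A piecewise Pareto density is called short if it has a right cutoff, and a density \eqref{eq:family} is called short if $c_+>0$. Otherwise they are called long.
\end{defn}

We embed $\cB_k$ in a scale of larger classes. For $a\ge0$, let $\cH_a$ be the set of densities $e^{-V}$ on $J$ such that
\begin{equation}\label{eq:rep}
V'(x)=B+\int_{[0,1]}K_a(x,\tau)\,d\nu(\tau),\qquad
K_a(x,\tau)=\frac{e^{ax}-1}{a\,\big(\tau+(1-\tau)e^{ax}\big)},
\end{equation}
with $B\in\R$ and a finite measure $\nu\ge0$. We set $K_0(x,\tau)=x$, so that $K$ is jointly continuous in $(a,x,\tau)$. Formula \eqref{eq:rep} extends $V$ to a convex real-analytic function on $\R$, with
\begin{equation}\label{eq:curv}
V''(x)=\int_{[0,1]}\frac{e^{ax}}{\big(\tau+(1-\tau)e^{ax}\big)^2}\,d\nu(\tau).
\end{equation}
For $J=\R$ and $a>0$, membership in $\cH_a$ means that $Y^a$ has a hyperbolically completely monotone density \citep[Chapter 5]{B92}. Let $\cH$ denote the members of $\bigcup_a\cH_a$ with $\nu\ne0$. Those with $\nu=0$ are piecewise Pareto of index $0$.

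The index of a measure $\nu$ is the number of its support points, where points of $(0,1)$ count twice. For $a>0$, the densities \eqref{eq:family} are exactly the members of $\cH_a$ for which $\nu$ has finite support, and the two indices agree. Indeed, atoms at $1$ and $0$ give the terms with $c_+$ and $c_-$, and an atom at $\tau\in(0,1)$ gives a factor with $t^a=\tau/(1-\tau)$. The members of $\cH_0\cap\cH$ are the lognormal densities.

\subsection{Existence and Uniqueness}

From here on $k\ge2$. We need four lemmas, whose proofs are given in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:nest}
For $a>0$, the pair $(B,\nu)$ in \eqref{eq:rep} is unique. If $0\le a<b$, then $\cH_a\subseteq\cH_b$, and the measure representing a member of $\cH_a\cap\cH$ in $\cH_b$ has infinite support.
\end{lemma}

In particular, a density $f\in\cB_k$ determines its parameters, and $a(f)$ is the least $a$ with $f\in\cH_a$.

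\begin{lemma}\label{lem:cross}
Suppose that either $g$ has the form \eqref{eq:family} with power $a$ and $f\in\cH_a$, or $g$ is piecewise Pareto and $f\in\cL$. Let $r$ be the index of $g$. Then $f-g$ has type $(r+2,+)$ if $g$ is short, and type $(r+2,-)$ if $g$ is long.
\end{lemma}

\begin{lemma}\label{lem:open}
Let $a>0$, and let $f\in\cH_a$ have a representing measure of index at least $k-1$, possibly infinite. Then $M_k(\cH_b)$ contains a neighborhood of $M_k(f)$ for every $b$ sufficiently close to $a$.
\end{lemma}

\begin{lemma}\label{lem:limit}
The set $\cH$ is dense in $\cL$. Moreover, if $f_n\to g$ in $\cL$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $f_n\in\cH_{a_n}$ and $a_n\to a<\infty$, then $g\in\cH_a$. Along a subsequence, $(B_n,\nu_n)$ converges weakly to a representation of $g$, and $V_n\to V$ locally uniformly on $\R$.
\item If $f_n\in\cB_k$ and $a(f_n)$ is bounded, then $g\in\cB_k$ or $g$ is piecewise Pareto of index $0$.
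\item If $f_n\in\cB_k$ and $a(f_n)\to\infty$, then $g$ is piecewise Pareto of index at most $k-2$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{thm}\label{thm:main}
For every scheme of Section \ref{sec:eq} and every $k\ge2$, the map $M_k$ is a homeomorphism from $\cB_k$ onto $\cR_k^\circ$. In particular, the equations \eqref{eq:match} have a solution $f_{\bm m}\in\cB_k$ if and only if $\bm m\in\cR_k^\circ$, and this solution is unique.

Furthermore, $a(f_{\bm m})$ is the least $a$ for which \eqref{eq:match} is solvable in $\cH_a$, and $f_{\bm m}$ is the only solution in $\cH_{a(f_{\bm m})}$.
\end{thm}

\begin{proof}
{\em Step 1: uniqueness.}
Let $g\in\cB_k$ and $f\in\cH_{a(g)}$. Then $f-g$ has type $(k,+)$ or $(k,-)$. For $a(g)>0$ this is Lemma \ref{lem:cross}, and for $a(g)=0$ it holds because $\log(f/g)$ is a polynomial of degree at most two. By Lemma \ref{lem:scheme}(b), $M_k(f)=M_k(g)$ implies $f=g$. Given two members of $\cB_k$, we take as $g$ the one with the larger power and use Lemma \ref{lem:nest}. Hence $M_k$ is injective on $\cB_k$. Since $g\notin\cH_b$ for $b<a(g)$, this also proves the last assertion of the theorem.

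{\em Step 2: boundary points.}
Let $g$ be piecewise Pareto of index at most $k-2$. By Lemma \ref{lem:cross}, $f-g$ has the same one of the types $(k,\pm)$ for all $f\in\cL$. By Lemma \ref{lem:scheme}(b), $g$ minimizes or maximizes $\mu_k$ among the members of $\cL$ that share its first $k-1$ moments. Therefore
\begin{equation}\label{eq:boundary}
M_k(g)\notin\cR_k^\circ .
\end{equation}

{\em Step 3: $M_k(\cH)=M_k(\cB_k)\subseteq\cR_k^\circ$.}
Let $\bm m=M_k(f)$ with $f\in\cH_a\cap\cH$. As a member of $\cH_{a+1}$, the density $f$ has infinite index. So $\bm m\in\cR_k^\circ$ by Lemma \ref{lem:open}. Put
\[
a_*=\inf\{b\ge0:\bm m\in M_k(\cH_b)\},
\]
and take solutions $f_n\in\cH_{a_n}$ with $a_n\to a_*$. By Lemmas \ref{lem:scheme}(a,c) and \ref{lem:limit}(a), a subsequence converges to a solution $g\in\cH_{a_*}$. Its measure is nonzero by \eqref{eq:boundary}. If $a_*=0$, then $g$ is lognormal. If $a_*>0$, then its index is at most $k-2$, because otherwise Lemma \ref{lem:open} would give a solution in some $\cH_b$ with $b<a_*$. In both cases $g\in\cB_k$. As $\cB_k\subseteq\cH$, the claim follows.

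{\em Step 4: surjectivity and continuity of the inverse.}
Let $\bm m\in\cR_k^\circ$. Since $\cH$ is dense in $\cL$, Step 3 gives $f_n\in\cB_k$ with $M_k(f_n)\to\bm m$. Consider any such sequence. By Lemma \ref{lem:scheme}(a,c), every subsequence has a further subsequence converging to some $g$ with $M_k(g)=\bm m$. Lemma \ref{lem:limit}(b,c) and \eqref{eq:boundary} show that $g\in\cB_k$. Thus $f_{\bm m}$ exists, and Step 1 gives $f_n\to f_{\bm m}$.
\end{proof}

\subsection{A Test for Solvability}

The condition $\bm m\in\cR_k^\circ$ can be checked one moment at a time. We begin with the first two moments of a threshold scheme.

For MTuM and MTCM, each $m_1\in(h(d),h(u))$ is the first moment of exactly one density proportional to $e^{-\alpha x}$ on $J$. Here $\alpha\in\R$ for MTuM and $\alpha>0$ for MTCM. Indeed, the first moment is continuous and strictly decreasing in $\alpha$ by Lemma \ref{lem:scheme}, and it has limits $h(u)$ and $h(d)$. When $h(x)=x$ and $\alpha>0$, this is the Pareto fit of \citet{P21a}. Let $U_2(m_1)$ be its second moment. For MCM, let $U_2(m_1)$ be the right-hand side of \eqref{eq:space}.

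\begin{prop}\label{prop:two}
For a threshold scheme, $(m_1,m_2)\in\cR_2^\circ$ if and only if
\[
h(d)<m_1<h(u)\qquad\text{and}\qquad m_1^2<m_2<U_2(m_1).
\]
\end{prop}
\begin{proof}
The function $U_2$ is continuous and exceeds $m_1^2$. So the inequalities define a connected open set $G$, whose points satisfy \eqref{eq:space}. The weak inequalities hold on $\cR_2$. For the last of them this follows from $(h(u)-h(Z))(h(Z)-h(d))\ge0$ in the case of MCM, and from Lemmas \ref{lem:cross} and \ref{lem:scheme}(b) otherwise. Hence $\cR_2^\circ=M_2(\cB_2)$ is a nonempty open subset of $G$.

Suppose that $f_n\in\cB_2$ and $M_2(f_n)\to\bm m\in G$. By Lemmas \ref{lem:scheme}(c) and \ref{lem:limit}(b), a subsequence converges to a density that is lognormal or log-affine on $J$. The second case is impossible for MCM, and it gives $m_2=U_2(m_1)$ for the other two schemes. Thus $\cR_2^\circ$ is closed in $G$, and the two sets are equal.
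\end{proof}

For a proportion scheme with $J=\R$, location and scale changes show that $\cR_2^\circ$ is given by $m_2>m_1^2$, or by $m_2>0$ for $L$-moments. The next theorem deals with all further moments.

\begin{thm}\label{thm:test}
Consider any scheme, let $k\ge3$, and fix $\bm m'\in\cR_{k-1}^\circ$. There are a short and a long piecewise Pareto density of index $k-2$ whose first $k-1$ moments are $\bm m'$. Their $k$-th moments, denoted by $L_k$ and $U_k$ respectively, do not depend on which such densities are chosen. Let $C_k$ be the $k$-th moment of $f_{\bm m'}\in\cB_{k-1}$. Then $L_k<C_k<U_k$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The target $(\bm m',m_k)$ has a solution in $\cB_k$ if and only if $L_k<m_k<U_k$. It has no solution in $\cL$ if $m_k\notin[L_k,U_k]$.
\item For $m_k=C_k$ the solution is $f_{\bm m'}$. Otherwise it has index exactly $k-2$. It is short for $m_k<C_k$ and long for $m_k>C_k$.
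\item The power of the solution increases strictly as $m_k$ moves away from $C_k$, and it tends to infinity at $L_k$ and at $U_k$.
\end{enumerate}
\end{thm}

\begin{proof}
The set $\{t:(\bm m',t)\in\cR_k^\circ\}$ is open, and it contains $C_k$ because $\cB_{k-1}\subseteq\cB_k$. Let $(L,U)$ be its component containing $C_k$, and write $g_t=f_{(\bm m',t)}$.

Let $t$ tend to one end of $(L,U)$. The first two moments remain fixed in $\cR_2^\circ$, so along a sequence $g_t$ converges to some $g\in\cL$. The end is therefore finite and equals $\mu_k(g)$. We have $g\notin\cB_k$, since $M_k(g)\notin\cR_k^\circ$. By Lemma \ref{lem:limit}, $g$ is piecewise Pareto of index at most $k-2$. The index is exactly $k-2$, by \eqref{eq:boundary} with $k-1$ in place of $k$. Since this applies to every limit point, Lemma \ref{lem:limit}(b) gives $a(g_t)\to\infty$.

By Lemmas \ref{lem:cross} and \ref{lem:scheme}(b), every short piecewise Pareto density of index $k-2$ that matches $\bm m'$ minimizes $\mu_k$ over $\{f\in\cL:M_{k-1}(f)=\bm m'\}$. Every long one maximizes it. As $L<C_k<U$, the limit at $L$ is short and the limit at $U$ is long. This proves the opening assertions and (a).

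For $t\ne C_k$, uniqueness in $\cB_{k-1}$ gives $g_t\notin\cB_{k-1}$, so $g_t$ has index $k-2$. The last assertion of Theorem \ref{thm:main} gives $a(f_{\bm m'})<a(g_t)$. By Lemmas \ref{lem:cross} and \ref{lem:scheme}(b), $g_t$ is the unique minimizer (if short) or the unique maximizer (if long) of $\mu_k$ among the members of $\cH_{a(g_t)}$ that match $\bm m'$. These include $f_{\bm m'}$, which proves (b). They cannot include $g_{t'}$ when $t'$ lies beyond $t$ on the same side of $C_k$. Hence $a(g_{t'})>a(g_t)$, which proves (c).
\end{proof}

\subsection{Asymptotic Properties}

The asymptotic theory of \citet[Section 2]{P21a} applies the delta method to a differentiable solution map. We now verify that such a map exists. The sampled distribution need not belong to the model.

\begin{thm}\label{thm:an}
Consider a threshold scheme. Let $X_1,X_2,\dots$ be i.i.d.\ with $p=\mathbb P(X\in J)>0$, and put $m_j=\E[h(Z)^j\mid X\in J]$. Suppose that $\bm m=(m_1,\dots,m_k)\in\cR_k^\circ$. Then, almost surely, $f_{\widehat{\bm\mu}}$ exists for all large $n$ and converges to $f_{\bm m}$ in $L^1$.

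Suppose further that $k=2$ or that $f_{\bm m}$ has index $k-2$, and let $\bm\theta\in\R^k$ be its vector of free parameters. Then $\bm D=\partial M_k/\partial\bm\theta$ is nonsingular, and
\[
\widehat{\bm\theta}\sim\mathcal{AN}\Big(\bm\theta,\ \frac1{np}\,\bm D^{-1}\bm\Sigma\,(\bm D^{-1})'\Big),
\qquad \bm\Sigma=\big[m_{i+j}-m_im_j\big]_{i,j=1}^k .
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

The next result shows when the hypothesis $\bm m\in\cR_k^\circ$ holds for all $k$, and what the population fits recover as $k$ grows.

\begin{thm}\label{thm:sieve}
Consider a threshold scheme. Let $f\in\cL$, with $\log f$ finite and strictly concave on some subinterval of $(d,u)$. Then $M_k(f)\in\cR_k^\circ$ for every $k\ge2$, and the solutions $f_k=f_{M_k(f)}$ converge to $f$ in $L^1(d,u)$. If $f\in\cH$, then $f_k\to f$ in $L^1(J)$, and the analytic extensions of $\log f_k$ converge to that of $\log f$ locally uniformly on all of $\R$.
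\end{thm}
\begin{proof}
The density $f$ puts positive mass in $(d,u)$, so $M_2(f)$ satisfies \eqref{eq:space}. It does not agree with any piecewise Pareto density on $(d,u)$. By the equality clause of Lemma \ref{lem:scheme}(b), it therefore satisfies the strict inequalities of Proposition \ref{prop:two} and, inductively, those of Theorem \ref{thm:test}.

By Lemma \ref{lem:scheme}(a,c), every subsequence of $(f_k)$ has a limit point $g$, and $\mu_j(g)=\mu_j(f)$ for all $j$. The bounded variable $h(Z)$ is determined by its moments, so $g=f$ almost everywhere on $(d,u)$. If $f\in\cH_a$, then every $f_k\in\cH_a$ by Theorem \ref{thm:main}. Lemma \ref{lem:limit}(a) and analytic continuation then give $g=f$ and the stated convergence.
\end{proof}

\section{Transformed Beta Distribution}\label{sec:gb2}

We now take $k=4$ and consider densities proportional to
\begin{equation}\label{eq:gb2}
y^{\beta-1}\big(1+(y/t)^a\big)^{-\gamma},\qquad a,t,\gamma>0,\quad\beta\in\R,
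\end{equation}
that are integrable over the retained range. Their lower and upper tail indices are $\alpha_-=\beta$ and $\alpha_+=a\gamma-\beta$. Formula \eqref{eq:gb2} defines a ground-up distribution on $(0,\infty)$ exactly when both are positive. This is automatic if $J=\R$.

The bounds in Theorem \ref{thm:test} now come from familiar models. The values $L_3$ and $U_3$ are the third moments of single power laws, with a right and a left cutoff respectively, fitted to $(m_1,m_2)$. The value $C_4$ is the fourth moment of the transformed gamma, inverse transformed gamma, or lognormal density fitted to $(m_1,m_2,m_3)$. The value $U_4$ is the fourth moment of a two-piece (double) Pareto density fitted to the same three moments.

\begin{thm}\label{thm:gb2}
For any scheme, the four moment equations have a solution of the form \eqref{eq:gb2} if and only if
\begin{equation}\label{eq:region}
(m_1,m_2)\in\cR_2^\circ,\qquad L_3<m_3<U_3,\qquad C_4<m_4<U_4 .
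\end{equation}
The solution is unique. With $m_1,m_2,m_3$ fixed, both tail indices are continuous and strictly decreasing functions of $m_4$.

Consequently, a ground-up solution exists if and only if \eqref{eq:region} holds with $U_4$ replaced by $U_4^*$. Here $U_4^*$ is the infimum of those $m_4\in(C_4,U_4)$ for which $\min(\alpha_-,\alpha_+)\le0$, and $U_4^*=U_4$ if there are none, as is the case when $J=\R$.
\end{thm}

\begin{proof}
The long densities \eqref{eq:family} of index $2$ are exactly those in \eqref{eq:gb2}. So the criterion and uniqueness follow from Theorems \ref{thm:main} and \ref{thm:test}. If densities \eqref{eq:gb2} converge to another such density, their powers are bounded by Lemma \ref{lem:limit}(c), and their parameters converge by Lemmas \ref{lem:limit}(a) and \ref{lem:nest}. This proves continuity.

Let $f=e^{-V_f}$ and $g=e^{-V_g}$ be solutions with the same first three moments and $\mu_4(f)<\mu_4(g)$. Then $a(f)<a(g)$. Put $\varphi=V_f'-V_g'$. The proof of Lemma \ref{lem:cross} shows that $\varphi'$ has type $(2,+)$. If $\varphi$ had type $(3,-)$, then $f-g$ would have type $(4,+)$ by \eqref{eq:rolle}, contrary to Lemma \ref{lem:scheme}(b). Hence $\varphi$ takes the strict signs $-,+,-,+$ at some points $x_1<\dots<x_4$. Then $\varphi'$ takes the signs $+,-,+$ inside $(x_1,x_4)$, so $\varphi'\ge0$ outside this interval. It follows that
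\[
\alpha_+(f)-\alpha_+(g)=\varphi(+\infty)>0,\qquad
\alpha_-(f)-\alpha_-(g)=-\varphi(-\infty)>0 .
\]
The last assertion follows from this monotonicity and continuity.
\end{proof}

\begin{note}
Theorem \ref{thm:test} also says which model to use when only the last condition in \eqref{eq:region} fails. If $L_4<m_4<C_4$, exactly one transformed generalized inverse Gaussian density matches the four moments. If $m_4<L_4$ or $m_4>U_4$, then no model with a log-concave log-loss density matches them, whatever its number of parameters. \qed
\end{note}

As an illustration, take $m_1=m_3=0$. For the threshold schemes let $(d,u)=(-1,1)$ and $h(x)=x$, and for the others let $J=\R$. Then $L_4$, $C_4$, and $U_4$ are the fourth moments of the centered uniform, normal, and Laplace laws for $X$ that match $m_2$. Table \ref{tab:numbers} lists them. In its first two rows, $m_2$ is the second moment of the Laplace law with rate $2$.

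\begin{table}[ht]
\centering
\caption{Bounds on $m_4$, to three decimals. The solution is transformed generalized inverse Gaussian on $(L_4,C_4)$ and transformed beta on $(C_4,U_4)$.}\label{tab:numbers}
\medskip
\begin{tabular}{l|c|ccc}
\hline
Scheme&$m_2$&$L_4$&$C_4$&$U_4$\\
\hline\hline
MTuM&0.187&0.063&0.084&0.091\\
MCM&0.297&0.159&0.194&0.214\\
Ordinary moments&1&1.8&3&6\\
$L$-moments&1&0&0.123&0.236\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

We have found the exact range of the first $k$ truncated, censored, and payment-type moments over the family $\cB_k$, and shown that each point of this range has a single preimage. The range is the whole interior of the set of log-concave moment vectors. Thus, as far as $k$ moments are concerned, the infinite-dimensional log-concave class adds only boundary points to what this $k$-parameter family can fit. For $k\le4$ the sample moments select one of the classical severity models in Table \ref{tab:family}.

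Several questions remain. First, our moments are consecutive powers of one function on one window. Separate windows for separate moments, which \citet{P21a} allows, are not covered. Second, we have not derived limit distributions for the parameters when $f_{\bm m}$ uses fewer than $k$ of them, and we have not studied finite-sample efficiency. Third, Theorem \ref{thm:sieve} recovers a density in $\cH$ outside the window from exact moments. How fast $k$ may grow with the sample size in that recovery is open.

\begin{appendices}

\section{Verification of Lemma \ref{lem:scheme} for All Schemes}\label{app:schemes}

\textbf{Property (a).}
For threshold schemes, $h(Z)^j$ is bounded. For proportion schemes, the moments are integrals of powers of $Q_f$, together with values of these powers at fixed points of $(0,1)$ in the winsorized case. If $f_n\to g$, then $Q_{f_n}\to Q_g$ pointwise. The common exponential bound gives $|Q_{f_n}(v)|\le C(1+|\log(v(1-v))|)$, so dominated convergence applies.

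\medskip\noindent
\textbf{Property (b).}
Let $\varphi$ be any integrable function of type $(j,+)$ on $J$ with $\int_J\varphi=0$, and put $\Delta(x)=\int_{J\cap(x,\infty)}\varphi$. Then $\Delta$ has type $(j-1,+)$. Otherwise $\Delta$ would alternate strictly at points $x_1<\dots<x_j$ and end with a negative value. The integrals of $\varphi$ over the $j+1$ intervals cut out by these points are
\[
-\Delta(x_1),\quad \Delta(x_1)-\Delta(x_2),\quad\dots,\quad \Delta(x_{j-1})-\Delta(x_j),\quad \Delta(x_j).
\]
They would also alternate strictly and end with a negative value, which contradicts the type of $\varphi$.

{\em Threshold schemes.}
Write $z(x)=\min\{\max(x,d),u\}$. By Fubini's theorem,
\[
I_i:=\int_Jh(z(x))^i\varphi(x)\,dx=\int_d^u i\,h^{i-1}\Delta\,dh .
\]
Let $\xi_1\le\dots\le\xi_{j-1}$ in $[d,u]$ be the division points for the type of $\Delta$ on $[d,u]$, and put $q=\prod_i(h-h(\xi_i))$. Then $q\Delta\ge0$ on $[d,u]$. If $I_1=\dots=I_{j-1}=0$, we obtain
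\begin{equation}\label{eq:linear}
I_j=j\int_d^uq\,\Delta\,dh\ge0,\quad\text{with equality only if $\varphi=0$ a.e.\ on }(d,u).
\end{equation}
Taking $\varphi=f-g$ proves (b) for these schemes.

{\em Trimmed, winsorized, and ordinary moments.}
Let $S_f$ be the survival function of $f$, so that $\Delta=S_f-S_g$ for $\varphi=f-g$. The modified law has survival function $\rho\circ S_f$, where $\rho$ is nondecreasing on $[0,1]$ and strictly increasing on $(b_2,1-b_1)$. Hence $\widetilde\Delta=\rho\circ S_f-\rho\circ S_g$ has type $(j-1,+)$, and
\[
\mu_i(f)-\mu_i(g)=\int_\R i\,x^{i-1}\widetilde\Delta(x)\,dx .
\]
If all division points are finite, the preceding argument applies with $h(x)=x$. If some are infinite, omitting them gives a polynomial $q$ of degree less than $j-1$ for which $q\widetilde\Delta$ has one sign and zero integral. Then $\widetilde\Delta=0$ almost everywhere. In both cases $\mu_j(f)\ge\mu_j(g)$, with equality only if $\widetilde\Delta=0$ almost everywhere. That forces $S_f=S_g$ on an open subinterval of $J$, which is impossible for distinct analytic densities.

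{\em $L$-moments.}
The difference $Q_f(v)-Q_g(v)$ has the sign of $\Delta(Q_g(v))$, so it has type $(j-1,+)$ on $(0,1)$. The polynomial $P_{j-1}$ has a positive leading coefficient. The same argument gives $\mu_j(f)\ge\mu_j(g)$, with equality only if $Q_f=Q_g$.

\medskip\noindent
\textbf{Property (c).}
Let $e_n$ and $\sigma_n$ be the mean and standard deviation of $f_n$. By compactness of the standardized log-concave densities, it suffices to show that $e_n$ and $\log\sigma_n$ are bounded.

For a threshold scheme, all points of $\cR_2$ satisfy the weak form of \eqref{eq:space}, so interior points satisfy \eqref{eq:space}. If $\sigma_n\to\infty$ along a subsequence, then $\sup f_n\to0$. The law of $Z$ then concentrates on $\{d,u\}$, which gives equality on the right of \eqref{eq:space}. Thus $\sigma_n$ is bounded. If $\sigma_n\to0$ or $|e_n|\to\infty$ along a subsequence, then the variance of $h(Z)$ tends to zero, which gives equality on the left.

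For a proportion scheme, let $\lambda=(\mu_2-\mu_1^2)^{1/2}$, or $\lambda=\mu_2$ for $L$-moments. The functionals $\mu_1$ and $\lambda$ transform as a location and a scale. On the compact set of standardized log-concave densities they are continuous, and $\lambda>0$. Hence $c\,\sigma_n\le\lambda(f_n)\le C\sigma_n$ and $|\mu_1(f_n)-e_n|\le C\sigma_n$. The limit of $\lambda(f_n)$ is finite and positive, and the claim follows. \qed

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:nest}}]
We use Nevanlinna's representation \citep[Chapter II]{Donoghue} in the following form. Suppose that $\phi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is real on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Then there is a unique finite measure $\nu\ge0$ with
\[
\phi(w)=\phi(1)+\int_{[0,1]}\frac{w-1}{\tau+(1-\tau)w}\,d\nu(\tau).
\]
This is the usual formula with the pole written as $-\tau/(1-\tau)$ and the linear term placed at $\tau=1$. Its uniqueness assertion gives the first claim.

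Let $0\le a<b$ and $e^{-V}\in\cH_a$. The case $\nu=0$ is trivial, so let $\nu\ne0$. Each integrand above maps the open upper half-plane into itself. Hence $V'$ is holomorphic for $|\operatorname{Im}z|<\pi/a$, and $\operatorname{Im}V'(z)>0$ for $0<\operatorname{Im}z<\pi/a$, where $\pi/0=\infty$. Applying the representation to $\phi(w)=bV'(b^{-1}\log w)$ shows that $e^{-V}\in\cH_b$. If the new measure had finite support, $V'$ would be a rational function of $e^{bz}$ with real coefficients. It would then be real on the line $\operatorname{Im}z=\pi/b$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cross}}]
We use two results from \citet[Chapters 5 and 7]{Karlin}. First, for the logistic density $\ell(z)=e^z/(1+e^z)^2$, the kernel $\ell(x-y)$ is totally positive. Second, integration against a totally positive kernel does not increase the number of sign changes, and it preserves the order of the signs when their number is preserved.

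For $0<\tau<1$, the kernel in \eqref{eq:curv} equals
\[
\frac{1}{\tau(1-\tau)}\,\ell\Big(ax-\log\frac{\tau}{1-\tau}\Big).
\]
It is therefore totally positive, and by continuity it is so on $\R\times[0,1]$. Thus, for $f,g\in\cH_a$ with $a>0$, the function $V_f''-V_g''$ inherits any type of $\nu_f-\nu_g$. The function $f-g$ has the sign of $V_g-V_f$, so two applications of \eqref{eq:rolle} give
\begin{equation}\label{eq:vd}
\nu_f-\nu_g\text{ has type }(r,\pm)\quad\Longrightarrow\quad f-g\text{ has type }(r+2,\mp).
\end{equation}
In the first case of the lemma, $\nu_f-\nu_g$ is nonnegative off the atoms of $\nu_g$. So it has type $(r,-)$ if $\nu_g$ has an atom at $1$, and type $(r,+)$ otherwise. The claim follows from \eqref{eq:vd}.

In the second case, let $g$ have $s$ knots. On each of its $s+1$ pieces $\log f-\log g$ is concave, so the part of the piece where $f>g$ is an interval, possibly empty. On the support of $g$, the difference $f-g$ therefore has type $(2s+2,-)$. Beyond a cutoff we have $f-g\ge0$, so each cutoff adds one nonnegative interval at its end.
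\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:open}}]
Let $(B,\nu)$ represent $f$. We vary $\nu$ through $k-1$ parameters, as follows.

If the support of $\nu$ has at least $k-1$ points, divide $[0,1]$ into $k-1$ consecutive intervals of positive measure, and multiply $\nu$ on each by a free factor near $1$. Otherwise, let all the masses of $\nu$ vary, together with enough locations of atoms in $(0,1)$ to make $k-1$ parameters. This is possible because the index is at least $k-1$. In the second construction, the difference of two of the measures has at most $k-1$ atoms. So in both constructions such a difference has type $(k-2,+)$ or $(k-2,-)$.

Let $B$ vary as well, and restrict the $k$ parameters to a small closed ball $W$ about their original value. For $b$ near $a$, formula \eqref{eq:rep} with kernel $K_b$ then defines densities in $\cH_b$. To see this, note that integrability at an infinite end of $J$ is equivalent to the convex function $V$ having a slope of the appropriate strict sign at some point. This is an open condition. It also gives a common exponential bound, so the densities depend continuously on $b$ and on the parameters. Let $\Phi_b:W\to\R^k$ give their moment vectors.

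By \eqref{eq:vd} and Lemmas \ref{lem:scheme}(b) and \ref{lem:nest}, $\Phi_a$ is injective. By invariance of domain, its image contains a closed ball $E$ of some radius $2\eta>0$ about $M_k(f)$. For $b$ close to $a$ we have $\sup_W|\Phi_b-\Phi_a|\le\eta$. If $|\bm m-M_k(f)|\le\eta$, then the continuous map
\[
\bm y\longmapsto \bm m+\bm y-\Phi_b\big(\Phi_a^{-1}(\bm y)\big)
\]
sends $E$ into itself. It has a fixed point by Brouwer's theorem, and so $\bm m\in\Phi_b(W)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:limit}}]
Let $e^{-V}\in\cL$. The convex function $V$, set equal to $+\infty$ off the support, is an increasing limit of maxima of finitely many affine functions. These may be chosen nonaffine and with integrable $e^{-V}$, and the normalized densities converge by dominated convergence. Each such maximum is an affine function plus a positive combination of terms $(x-t)_+$. Replacing these terms by $a^{-1}\log(1+e^{a(x-t)})$ gives a member of $\cH$, and the error tends to zero uniformly as $a\to\infty$. Hence $\cH$ is dense.

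Now let $f_n=e^{-V_n}\to g=e^{-V}$, and let $I=(x_-,x_+)$ be the interior of the support of $g$. The convex functions $V_n$ converge locally uniformly on $I$. So the $V_n'$ are uniformly bounded on compact subsets of $I$.

(a) Fix $x_1<x_2$ in $I$. The difference $K_{a_n}(x_2,\tau)-K_{a_n}(x_1,\tau)$ is bounded below by a positive constant, uniformly in $n$ and $\tau$. Hence the masses of the $\nu_n$ are bounded, and then so are the $B_n$. Take a subsequence along which $B_n$ converges and $\nu_n$ converges weakly. The joint continuity of $K$ gives the assertion.

(b) Pass to a subsequence with $a(f_n)\to a$ and apply (a). If the limit measure is zero, $g$ is log-affine on $J$. If it is nonzero and $a=0$, then $g$ is lognormal. Suppose that it is nonzero and $a>0$. Each of its support points in $(0,1)$ is approached by atoms of $\nu_n$ in $(0,1)$, and each support point in $\{0,1\}$ is approached by atoms of some kind. Distinct support points use distinct atoms. So the limit has index at most $k-2$.

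(c) Write $a_n=a(f_n)$, and pass to a subsequence along which the number and kinds of terms in \eqref{eq:family} are fixed. Then $V_n''=\sum_i\phi_{n,i}$. Each term is either a positive multiple of $\ell(a_n(x-\xi_{n,i}))$, which contributes $2$ to the index, or a positive multiple of $e^{\pm a_nx}$, which contributes $1$. In the second case we set $\xi_{n,i}=\pm\infty$. We may assume that $\xi_{n,i}\to\xi_i\in[-\infty,\infty]$.

Let $A$ be a compact interval, and suppose that some compact interval $A'\subset I$ of positive length lies strictly between $A$ and $\xi_i$. Since $a_n\to\infty$, we have $\sup_A\phi_{n,i}/\inf_{A'}\phi_{n,i}\to0$. The integrals $\int_{A'}\phi_{n,i}\le\int_{A'}V_n''$ are bounded. Therefore
\begin{equation}\label{eq:vanish}
\int_A\phi_{n,i}\longrightarrow0 .
\end{equation}
It follows that $V$ is affine near every point of $I$ other than the $\xi_i$. So $g$ is piecewise Pareto, and each knot is the limit $\xi_i\in I$ of a term that contributes $2$.

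Suppose that $x_+$ is a cutoff, and choose $x'\in J$ with $x'>x_+$. Then $V_n(x')\to\infty$, so $V_n'(x')\to\infty$ by convexity. Hence $\int_{x_0}^{x'}V_n''\to\infty$ for every $x_0\in I$. If all $\xi_i$ were less than $x_+$, this would contradict \eqref{eq:vanish} for $x_0$ close to $x_+$. So some $\xi_i\ge x_+$. In the same way, a left cutoff requires some $\xi_i\le x_-$. Knots and cutoffs thus correspond to distinct terms, and the index of $g$ is at most $k-2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:an}}]
The first assertion follows from the strong law of large numbers and Theorem \ref{thm:main}.

For the second, denote by $f(\cdot\,|\,\bm\theta)$ the density with free parameters $\bm\theta$. These range over an open subset of $\R^k$. The density and its parameter derivatives have locally uniform exponential bounds, so $M_k$ is continuously differentiable in $\bm\theta$.

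Suppose that $\bm D\bm v=\bm0$, and let $\varphi$ be the derivative of the density in the direction $\bm v$. By Step 1 of the proof of Theorem \ref{thm:main}, each difference quotient has type $(k,+)$ or $(k,-)$. Passing to the limit along a suitable sequence shows that $\varphi$ has one of these types. Its integral and its first $k$ moments vanish. By \eqref{eq:linear} and analyticity, $\varphi=0$. Hence the derivative of $V'$ in the direction $\bm v$ vanishes.

For the lognormal family this gives $\bm v=\bm0$ at once. Otherwise put $w=e^{ax}$ and use the coordinates $\kappa_i=t_i^a$, so that
\[
V'=-\beta+aR(w),\qquad R(w)=c_+w-\frac{c_-}{w}+\sum_{i=1}^s\frac{\gamma_iw}{w+\kappa_i}.
\]
Let dots denote derivatives in the direction $\bm v$, taken at fixed $w$ in the case of $R$. Then
\[
-\dot\beta+\dot aR(w)+a\dot R(w)+\dot a\,wR'(w)\log w=0 .
\]
Since $R'>0$ and $\log w$ is not rational, $\dot a=0$. So $\dot R$ is constant. Its behavior at $0$ and $\infty$ gives $\dot c_\pm=0$. The double poles at the distinct points $-\kappa_i$ give $\dot\kappa_i=0$, and the simple poles then give $\dot\gamma_i=0$. Finally $\dot\beta=0$. Thus $\bm v=\bm0$, and $\bm D$ is nonsingular.

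By the inverse function theorem, $M_k$ has a differentiable local inverse. By the uniqueness in Theorem \ref{thm:main}, this inverse is the estimator. The central limit theorem applied to \eqref{eq:sample} gives $\widehat{\bm\mu}\sim\mathcal{AN}(\bm m,\bm\Sigma/(np))$, and the delta method completes the proof.
\end{proof}

\end{appendices}

\end{document}
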